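\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\edom}[1]{\preceq_{\varepsilon}^{#1}}

\title{Partially Exact Approximation Sets:\\ Why can half of the objectives be exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bazgan, Herzel, Ruzika, Thielen, and Vanderpooten showed that, under standard assumptions, every $p$-objective optimization problem has a $(1+\varepsilon)$-approximation set of fully polynomial cardinality that approximates each feasible solution exactly in $\lceil p/2\rceil$ objectives. Their proof invokes a theorem on majority tournaments, which rests on linear programming duality, a bound on the VC-dimension, and the $\varepsilon$-net theorem.

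In this paper, we prove their theorem, with the same asymptotic cardinality bound, without these tools. The whole argument behind the tournament step is to halve two sets once in each objective, where a set is measured by the number of points needed to dominate it. Splitting the sets unevenly shows that $\binom{2k-1}{k}$ vertices dominate any $k$-majority tournament. For $k=3$, this lowers Fidler's bound from $12$ to $10$.
\end{abstract}

\section{Introduction}

An optimization problem with several objectives can have exponentially many optimal trade-offs, so one usually settles for a small set of solutions that represents all others approximately. Papadimitriou and Yannakakis~\cite{PY} proved that this is always possible. If there are $p$ objectives, $p$ is constant, and all objective values are positive and have encoding length at most~$M$, then $\mathcal{O}((M/\varepsilon)^{p-1})$ solutions suffice to approximate every feasible solution within a factor of $1+\varepsilon$ in all objectives. Herzel et al.~\cite{HBRTV} showed that one prescribed objective can even be approximated exactly. The main theorem of Bazgan et al.~\cite[Theorem~3.2]{BHRTV} contains both results and adds a third: the same number of solutions allows exactness in $\lceil p/2\rceil$ objectives, provided that these may depend on the solution being approximated. They also show that $\lceil p/2\rceil$ cannot be increased.

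The proof in~\cite{BHRTV} has two steps. A grid in the objective space first reduces the problem to a single cell. Within a cell, the authors then cite the theorem of Alon et al.~\cite{ABKKW} that \emph{$k$-majority tournaments} have dominating sets of cardinality $\mathcal{O}(k\log k)$. Such a tournament is given by $2k-1$ linear orders of a finite set, and has an arc from $u$ to $v$ if $u$ precedes $v$ in at least $k$ of them.

The difficulty lies in this second step. The proof in~\cite{ABKKW}, like the short version by P\'alv\"olgyi and Gy\'arf\'as~\cite{PG}, finds a fractional dominating set by duality, bounds the VC-dimension of the neighborhoods, and rounds by the $\varepsilon$-net theorem~\cite{HW}. A bound depending only on~$k$ also follows from the box covering theorem of B\'ar\'any and Lehel~\cite{BL}, from the solution of the Erd\H{o}s--Sands--Sauer--Woodrow conjecture~\cite{BLT}, or from results on approximately dominating sets in elections~\cite{BCT,CRW}, each of which needs a substantial proof of its own. Ai and Yi~\cite{AY} recently showed that the order $k\log k$ is optimal. For small~$k$, Fidler~\cite{Fidler} obtained better bounds from a recurrence, including the bound~$12$ for $k=3$.

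\smallskip

In this paper, we replace the second step by a direct halving argument (Lemma~\ref{lem:halving}). It uses only the fact that dominating a union costs no more than dominating its parts separately. No weights, duality, probability, or cited results are involved. Together with the usual grid, for which we include a proof, this gives the full theorem of~\cite{BHRTV} in Section~\ref{sec:existence}. We select at most $2^p$ solutions per cell. For large~$p$, this constant is worse than the one from~\cite{ABKKW}, but the theorem is unaffected since it treats $p$ as fixed. Section~\ref{sec:small}, which is not needed for the theorem, sharpens the constant.

\smallskip

The ingredients of the argument have precedents. Stopping a sweep as soon as one of two parties has enough is the moving-knife rule of fair division~\cite{DS}. Repeatedly halving point sets by cardinality until they are separated is familiar from the same-type lemma of B\'ar\'any and Valtr~\cite{BV}. Our starting point was the coordinate-by-coordinate induction of Gy\'arf\'as and Lehel~\cite{GL} for piercing unions of intervals, and the number of vertices needed to dominate a subset of a tournament serves as a measure of its size in, e.g.,~\cite{HLTW}. Our contribution is the observation that halving with respect to this measure already proves the theorem. The earlier work closest in aim is~\cite{Fidler}.\footnote{Our comparison with~\cite{Fidler} is based on its stated results. We have not examined its proof and cannot exclude some overlap in technique.}

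\section{Preliminaries}

We work in the setting of~\cite{BHRTV}. An \emph{instance} $(X,f)$ of a $p$-objective optimization problem consists of a possibly infinite set~$X$ of feasible solutions and objectives $f=(f_1,\dots,f_p)$ to be minimized. The number~$p$ is constant.

\begin{assum}\label{assum:M}
All values $f_i(x)$ are positive rationals of encoding length at most~$M$, where $M\geq1$ is polynomially bounded in the size of the instance.
\end{assum}

We use only two consequences of this: the set $f(X)$ is finite, and it is contained in $[2^{-M},2^M]^p$.

\begin{definition}
For $\varepsilon>0$ and $x,x'\in X$, we write
\begin{itemize}
\item $x\edom{}x'$ if $f_i(x)\leq(1+\varepsilon)f_i(x')$ for all~$i$,
\item $x\edom{1}x'$ if $x\edom{}x'$ and $f_1(x)\leq f_1(x')$,
\item $x\edom{(k)}x'$ if $x\edom{}x'$ and $f_i(x)\leq f_i(x')$ for at least $k$ indices~$i$.
\end{itemize}
\end{definition}

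\begin{definition}
Let $R$ be a relation on~$X$. An \emph{$R$-dominating set} of $X'\subseteq X$ is a set $P\subseteq X'$ such that each $x'\in X'$ satisfies $xRx'$ for some $x\in P$. An $R$-dominating set of $X$ itself is an \emph{$R$-approximation set}. The relation $R$ is \emph{monotonic} if $xRx'$ holds whenever $f_i(x)\leq f_i(x')$ for all~$i$.
\end{definition}

Our bounds hold for every $\varepsilon>0$ and are stated in terms of
\[
N:=p\cdot\Bigl(1+\frac{2M}{\log_2(1+\varepsilon)}\Bigr)^{p-1}.
\]
We have $N\in\mathcal{O}((M/\varepsilon)^{p-1})$, under the usual convention, implicit in~\cite{BHRTV}, that $\varepsilon$ is bounded from above in asymptotic statements. For example, if $\varepsilon\leq1$, then $\log_2(1+\varepsilon)\geq\varepsilon$ and so $N\leq p\,(3M/\varepsilon)^{p-1}$.

\section{Existence of Approximation Sets}\label{sec:existence}

We begin with the reduction to a single grid cell. The grid is due to~\cite{PY} and the general statement to~\cite[Theorem~3.1]{BHRTV}. We claim no novelty for this step.

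\begin{theorem}\label{thm:grid}
Let $\varepsilon>0$, let $R'$ be a monotonic relation on~$X$, and let $R:={\edom{}}\cap R'$. If every nonempty subset of~$X$ has an $R'$-dominating set of cardinality at most~$c$, then there is an $R$-approximation set of cardinality at most~$cN$.
\end{theorem}

\begin{proof}
Assign to $x\in X$ the \emph{cell} $g(x)\in\{0,\dots,L\}^p$, where
\[
g_i(x):=\bigl\lfloor\log_{1+\varepsilon}\bigl(2^Mf_i(x)\bigr)\bigr\rfloor
\qquad\text{and}\qquad
L:=\bigl\lfloor 2M/\log_2(1+\varepsilon)\bigr\rfloor .
\]
Write $\one:=(1,\dots,1)$, and call $h\in g(X)$ \emph{lowest} if $h-s\one\notin g(X)$ for all integers $s\geq1$. The map $h\mapsto h-(\min_ih_i)\one$ is injective on lowest cells, and its values are vectors in $\{0,\dots,L\}^p$ with a zero entry. Hence, there are at most $p(L+1)^{p-1}\leq N$ lowest cells. For each lowest cell~$h$, choose an $R'$-dominating set $P_h$ of $g^{-1}(h)$ with $1\leq|P_h|\leq c$.

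The union of the sets $P_h$ is an $R$-approximation set. Indeed, for $x'\in X$, write $g(x')=h+s\one$ with $h$ lowest and $s\geq0$ an integer. If $s=0$, some $x\in P_h$ satisfies $xR'x'$, and $x\edom{}x'$ holds because $g(x)=g(x')$. If $s\geq1$, any $x\in P_h$ satisfies $f_i(x)<f_i(x')$ for all~$i$, so $xRx'$ by monotonicity.
\end{proof}

We now come to the main step. For $y,z\in\RR^d$, say that $y$ \emph{covers}~$z$ if $y_i\leq z_i$ for at least $\lceil d/2\rceil$ indices~$i$. For $A,B\subseteq\RR^d$, say that $A$ lies \emph{below} $B$ in coordinate~$i$ if $y_i\leq z_i$ for all $y\in A$ and $z\in B$. The sets $A$ and $B$ need not be disjoint.

\begin{lemma}\label{lem:halving}
Every finite set $Y\subseteq\RR^d$ is covered by at most $2^d$ of its points.
\end{lemma}

\begin{proof}
For $A\subseteq Y$, let $\gamma(A)$ be the least number of points of~$Y$ (not necessarily of~$A$) that together cover all points of~$A$. This is well defined since each point covers itself. Clearly,
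\[
\gamma(\emptyset)=0\qquad\text{and}\qquad\gamma(A\cup A')\leq\gamma(A)+\gamma(A').
\]
Suppose that $\gamma(Y)>2^d$, and start with $A=B=Y$. For $i=1,\dots,d$ in turn, we shrink $A$ and~$B$ so that one lies below the other in coordinate~$i$ and $\gamma(A),\gamma(B)>2^{d-i}$.

Consider step~$i$ and let $m:=2^{d-i}$, so that currently $\gamma(A),\gamma(B)>2m$. Write $A_{\leq t}:=\{y\in A:y_i\leq t\}$, and similarly for~$B$ and for other inequalities. Among the $i$-th coordinates of the points of~$Y$, let $t$ be the smallest one such that
\[
\gamma(A_{\leq t})>m\qquad\text{or}\qquad\gamma(B_{\leq t})>m.
\]
It exists because the largest one qualifies. By symmetry, assume that $\gamma(A_{\leq t})>m$. The minimality of~$t$ gives $\gamma(B_{<t})\leq m$, and hence
\[
\gamma(B_{\geq t})\geq\gamma(B)-\gamma(B_{<t})>m.
\]
Replacing $A$ by $A_{\leq t}$ and $B$ by $B_{\geq t}$ completes the step.

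Since the sets only shrink, in the end one lies below the other in each of the $d$ coordinates. Thus, one of them, say~$A$, lies below the other in at least $\lceil d/2\rceil$ coordinates. As $\gamma(A)>1$, the set~$A$ contains a point, and this single point covers all of~$B$. This contradicts $\gamma(B)>1$.
\end{proof}

The main theorem of Bazgan et al.\ follows.

\begin{theorem}\label{thm:main}
Let $(X,f)$ be an instance of a $p$-objective optimization problem and let $\varepsilon>0$. Then there is an $R$-approximation set
\begin{enumerate}
\item[1)] of cardinality at most $N$ for $R={\edom{}}$ (ordinary),
\item[2)] of cardinality at most $N$ for $R={\edom{1}}$ (one-exact),
\item[3)] of cardinality at most $2^pN$ for $R={\edom{(k)}}$ and any $k\leq\lceil p/2\rceil$ (quasi-$k$-exact).
\end{enumerate}
In each case, the cardinality is in $\mathcal{O}((M/\varepsilon)^{p-1})$.
\end{theorem}

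\begin{proof}
For 2), let $xR'x'$ mean that $f_1(x)\leq f_1(x')$. This relation is monotonic. Since $f(X)$ is finite, each nonempty $X'\subseteq X$ contains a minimizer of~$f_1$, which $R'$-dominates~$X'$ on its own. So Theorem~\ref{thm:grid} applies with $c=1$. The resulting set also proves~1).

For 3), let $xR'x'$ mean that $f(x)$ covers $f(x')$, which is again monotonic. Given a nonempty $X'\subseteq X$, apply Lemma~\ref{lem:halving} to the finite set $f(X')$ and pick one preimage in~$X'$ of each selected point. This gives an $R'$-dominating set of~$X'$, so Theorem~\ref{thm:grid} applies with $c=2^p$. Finally, ${\edom{}}\cap R'$ is contained in $\edom{(k)}$ for all $k\leq\lceil p/2\rceil$.
\end{proof}

\section{Smaller Approximation Sets}\label{sec:small}

The proof of Lemma~\ref{lem:halving} has some slack. It could stop as soon as one set lies below the other in a majority of the coordinates, and at that point the lower set only has to be nonempty. Uneven splits exploit both facts.

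\begin{proposition}\label{prop:binomial}
For $k\geq1$, every finite set $Y\subseteq\RR^{2k-1}$ is covered by at most $\binom{2k-1}{k}$ of its points.
\end{proposition}

\begin{proof}
We keep the notation from the proof of Lemma~\ref{lem:halving}. For integers $a,b\geq0$ that are not both zero, let $u(a,b):=\binom{a+b-1}{b}$. For $a,b\geq1$, we have
\[
u(0,b)=0,\qquad u(a,0)=1,\qquad u(a,b)=u(a-1,b)+u(a,b-1).
\]
Suppose that $\gamma(Y)>u(k,k)$, and start with $A=B=Y$ and $a=b=k$. We maintain the following invariant. The coordinates processed so far split into $k-a$ coordinates in which $A$ lies below~$B$ and $k-b$ coordinates in which $B$ lies below~$A$, and
\[
\gamma(A)>u(a,b),\qquad\gamma(B)>u(b,a).
\]
While $a,b\geq1$, at most $2k-2$ coordinates have been processed, so we can pick a new one. Among the values that it takes on~$Y$, let $t$ be the smallest one such that
\[
\gamma(A_{\leq t})>u(a-1,b)\qquad\text{or}\qquad\gamma(B_{\leq t})>u(b-1,a).
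\]
Again, the largest value qualifies. Exchanging $(A,a)$ with $(B,b)$ if necessary, assume that the first inequality holds. The minimality of~$t$ gives $\gamma(B_{<t})\leq u(b-1,a)$, so
\[
\gamma(B_{\geq t})>u(b,a)-u(b-1,a)=u(b,a-1).
\]
Hence, replacing $(A,B,a)$ by $(A_{\leq t},B_{\geq t},a-1)$ preserves the invariant.

The process ends with $a=0$ and $b\geq1$. Then $\gamma(A)>0$, so $A$ is nonempty, and $A$ lies below $B$ in $k$ coordinates. Any point of~$A$ therefore covers~$B$, which contradicts $\gamma(B)>u(b,0)=1$.
\end{proof}

If $1\leq k\leq\lceil p/2\rceil$, then $2k-1\leq p$. Applying Proposition~\ref{prop:binomial} to the first $2k-1$ objectives thus replaces the factor $2^p$ in Theorem~\ref{thm:main} by $\binom{2k-1}{k}$.

Moreover, if each vertex of a $k$-majority tournament is represented by the vector of its positions in the $2k-1$ orders, then one vertex covers another exactly when there is an arc from the first to the second. So every $k$-majority tournament has a dominating set of at most $\binom{2k-1}{k}$ vertices. For $k=2$, this is the optimal bound~$3$ from~\cite{ABKKW}. For $k=3$, it is~$10$, compared with $12$ in~\cite{Fidler}.

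\section{Conclusion}

Exactness in half of the objectives has an elementary explanation. If a cell were expensive to dominate, it would contain two expensive subsets that are separated in every objective. One of them is then at least as good as the other in half of the objectives, so a single solution dominates the other subset. We do not know whether an equally elementary argument can give a bound per cell that is polynomial in~$p$.

\end{document}
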